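# Dynamic Droop Control Can Eliminate the Frequency Nadir at Every Bus of a Heterogeneous Lossless Power Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang, Pates, and Mallada showed that dynamic droop control (iDroop) can remove the overshoot (Nadir) of the average frequency of a linear power network with proportional machines. We show that iDroop can remove the overshoot at every bus, with no proportionality and no change in steady-state effort share. The setting is a connected lossless network with an ideal inverter at each bus. One explicit tuning covers all step disturbances of one sign and allows monotone governor nonlinearities such as deadbands. It also allows sinusoidal power flows under an explicit bound on the step size, and it gives a synchronization cost bound inversely proportional to the gain. For the linear model, the gain threshold cannot be lowered uniformly over networks and turbines, and the required controller bandwidth has the right order on weak networks. Finally, when damping and noise are proportional to machine ratings and the noise-optimal gain exceeds the threshold, the same tuning approaches the least frequency variance attainable by any linear controller, including centralized ones.

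## I. Introduction

As converter-based generation replaces synchronous machines, power imbalances cause deeper frequency excursions. Protection relays respond to local measurements. Frequency security therefore depends on the worst bus as well as on the system average.

Jiang, Pates, and Mallada [1] analyzed a first-order inverter controller, iDroop, that improves on droop control (DC) and virtual inertia. Assuming that all bus dynamics are scalar multiples of one another, they gave three separate tunings. The first minimizes frequency variance within the iDroop family, the second drives the synchronization cost to zero, and the third eliminates the Nadir of the inertia-weighted average frequency [1, Theorems 7–9]. The third, which is their recommended tuning, cancels the turbine lag exactly and assumes no deadband.

This idea developed into frequency shaping control [2]–[4]. Heterogeneous networks are treated in [3], [5] through an aggregate model that approximates tightly connected networks. For weak networks, [6] gives damping ratios and decay rates of inter-area oscillations under proportionality. Another line of work keeps bus frequencies in a prescribed band with nonlinear controllers. The band is enforced exactly when injections and line flows are available [7], and up to a quantified error when only the frequency and its derivative are estimated [8]. To our knowledge, no earlier result gives a linear local frequency feedback that rules out overshoot at every bus of a general heterogeneous network.

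We show that iDroop itself does so when tuned differently. Our contributions are as follows.

- **Nadir.** Theorem 2, the main result, eliminates the Nadir at every bus for arbitrary machine parameters, monotone Lipschitz governors, and all one-signed steps. For sinusoidal flows the step size is restricted. In contrast, the tuning of [1] can overshoot at a bus by a factor approaching the number of buses, even with identical machines.
- **Price of the guarantee.** In the linear model, gains of the size we use are necessary on weak networks (Corollary 1). On sufficiently strong networks, any total gain above that of [1] suffices (Theorem 3).
- **One tuning for three objectives.** The same tuning bounds the synchronization cost. Under the proportional damping and noise model of [1] and an explicit inequality, it also approaches the least variance over all linear controllers (Corollary 3).

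Section II presents the model and metrics, and Section III derives two general tools. Section IV establishes limitations, Section V gives the new tuning, Section VI works out examples, and Section VII concludes.

## II. Preliminaries

### A. Power System Model

The network is connected and has $n\ge2$ buses. All variables are deviations from an equilibrium. They are zero at $t=0$, when a step $u\in\mathbb R^n$ in power injection occurs. Let $U:=\sum_iu_i$.

*1) Bus Dynamics:* At bus $i$,
$$\dot\theta_i=\omega_i,\qquad m_i\dot\omega_i=-d_i\omega_i+q_{\mathrm r,i}+q_{\mathrm t,i}+u_i-p_{\mathrm e,i},\qquad \tau_i\dot q_{\mathrm t,i}=-q_{\mathrm t,i}-\phi_i(\omega_i),\tag{1}$$
where $m_i,d_i,\tau_i>0$. The governor characteristic $\phi_i$ is nondecreasing and $g_i$-Lipschitz, with $g_i>0$ and $\phi_i(0)=0$. This includes saturations and the deadband of [1], where $g_i=r_{\mathrm t,i}^{-1}$. A governor is *linear* if $\phi_i(z)=g_iz$. Let $g_{\rm nl}$ be the largest $g_i$ among the remaining governors, or zero if there are none.

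Each inverter applies a transfer function $\hat c_i$ from $\omega_i$ to $q_{\mathrm r,i}$, without delay or power limit.

**Inverter Dynamics (iDroop [1]).** *For $\nu_i,\delta_i>0$,*
$$\hat c_i(s)=-\frac{\nu_is+\delta_i\rho_i}{s+\delta_i},\quad\text{that is,}\quad q_{\mathrm r,i}=-\nu_i\omega_i+(\nu_i-\rho_i)x_i,\quad \dot x_i=\delta_i(\omega_i-x_i).\tag{2}$$

The inverse droops $\rho_i=r_{\mathrm r,i}^{-1}>0$ are prescribed. We write
$$b_i:=d_i+g_i+\rho_i,\qquad B:=\sum_ib_i,\qquad M:=\operatorname{diag}(m_i),\qquad m_\Sigma:=\sum_im_i,$$
and $m_{\min}$, $\tau_{\max}$ for the extreme values. For $z\in\mathbb R^n$, let $\bar z:=\sum_im_iz_i/m_\Sigma$, $\tilde z:=z-\bar z\mathbf 1$, and $\|z\|_P^2:=z^TPz$.

*2) Network Dynamics:* For *linear flows*, $p_{\rm e}=L\theta$ with $L$ a weighted Laplacian. For *sinusoidal flows*,
$$p_{\mathrm e,i}=\sum_jK_{ij}\left[\sin(\theta^0_{ij}+\theta_i-\theta_j)-\sin\theta^0_{ij}\right],$$
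where $K_{ij}=K_{ji}>0$ on lines and $\theta^0_{ij}$ are the equilibrium angle differences. In this case we fix $\vartheta$ with $\max|\theta^0_{ij}|<\vartheta<\pi/2$ and let $L$ have weights $K_{ij}\cos\vartheta$.

In both cases, $\lambda>0$ is a lower bound on the second smallest eigenvalue of $M^{-1/2}LM^{-1/2}$, so that $z^TLz\ge\lambda\|\tilde z\|_M^2$. The *linear model* has linear flows and linear governors.

### B. Performance Metrics

*1) Steady-state Effort Share:* The synchronous frequency $\omega_{\rm s}$ is the unique solution of
$$\sum_i\left[(d_i+\rho_i)\omega_{\rm s}+\phi_i(\omega_{\rm s})\right]=U.\tag{3}$$
Thus $|U|\le B|\omega_{\rm s}|$, with equality for linear governors. If $\omega\to\omega_{\rm s}\mathbf 1$, then $q_{\mathrm r,i}\to-\rho_i\omega_{\rm s}$. Each inverter's share is therefore independent of $\nu_i$ and $\delta_i$.

*2) Nadir:* The Nadir is *eliminated at every bus* if $\omega(t)\to\omega_{\rm s}\mathbf 1$ and $|\omega_i(t)|\le|\omega_{\rm s}|$ for all $i$ and $t\ge0$. This implies $\|\bar\omega\|_\infty=|\omega_{\rm s}|$, the absence of overshoot in the system frequency considered in [1].

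*3) Synchronization Cost:* This is $\|\tilde\omega\|_2^2:=\sum_i\int_0^\infty\tilde\omega_i^2\,dt$.

*4) Power Fluctuations and Measurement Noise:* The frequency variance is the squared $\mathcal H_2$ norm $\|\hat T_{\omega\rm dn}\|_{\mathcal H_2}^2$ from these two noise inputs to $\omega$. The noise model is given in Section V-C.

## III. Results

Without proportionality, the modal decomposition of [1] is unavailable. This section provides the two tools that replace it.

### A. A Storage Function for Lagged Droop

A *channel* is a scalar system $\tau\dot y=\phi(\omega)-y$ with $y(0)=\omega(0)=0$ and $\tau\ge0$. Here $\phi$ is nondecreasing and $c$-Lipschitz, with *gain* $c>0$ and $\phi(0)=0$. The channel is linear if $\phi(z)=cz$. We allow $\tau=0$ only for linear channels.

For $y=\phi(\eta)$, define
$$S(z,y):=\int_\eta^z(\phi(r)-y)\,dr=\Phi(z)+\Phi^*(y)-zy,$$
where $\Phi(z)=\int_0^z\phi$ and $\Phi^*$ is its convex conjugate. Monotonicity and the Lipschitz bound give
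$$S(z,y)\ge\frac{(\phi(z)-y)^2}{2c},\tag{4}$$
with equality for linear channels. With $y^{\rm s}:=\phi(\omega_{\rm s})$, direct expansion gives
$$S(z,y)=S(\omega_{\rm s},y)+S(z,y^{\rm s})-(z-\omega_{\rm s})(y-y^{\rm s}).\tag{5}$$
Convex potentials of this kind underlie the classical multipliers for monotone nonlinearities [9].

**Lemma 1 (Channel dissipation).** *Let $\alpha>0$, $k\ge0$, and $0\le\gamma\le\delta$. Suppose that $\delta\tau\le1$ if the channel is linear and $2\delta\tau\le1$ otherwise. For $\omega\in C^1$, put $e:=\dot\omega/\alpha$ and*
$$R:=S(\omega_{\rm s},y)+\frac{(1+k)\tau\dot y^2}{2c\alpha},\qquad D^\gamma:=\frac{(\delta-\gamma)(\phi(\omega)-y)^2+\gamma(\phi(\omega)-y^{\rm s})^2}{c}.$$
*Then $R$ is locally Lipschitz in time and, almost everywhere,*
$$\dot R+2\gamma R\le\big(\omega-\omega_{\rm s}+(1+k)e\big)\dot y+2\gamma(\omega-\omega_{\rm s})(y-y^{\rm s})-D^\gamma+\tfrac12(1+k)c\alpha e^2.$$
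*The last term can be omitted for linear channels.*

*Proof.* If $\tau=0$, then $y=c\omega$ and $R=c(\omega-\omega_{\rm s})^2/2$. The claim follows from $e\dot y\ge0$.

Let $\tau>0$. On bounded time intervals, $y$ stays in the image under $\phi$ of a compact interval, and $\Phi^*$ is Lipschitz there. Choose $\eta$ with $\phi(\eta)=y(t)$. Since $y(t)$ minimizes $r\mapsto\Phi^*(r)-\eta r$, we have $\frac d{dt}\Phi^*(y)=\eta\dot y$ wherever this derivative exists.

Write $S_0:=S(\omega_{\rm s},y)$. Using (5) and the identity $(\omega-\eta)(\phi(\omega)-y)=S(\omega,y)+S(\eta,\phi(\omega))$, we get
$$\begin{aligned}\dot S_0+2\gamma S_0={}&(\omega-\omega_{\rm s})\dot y+2\gamma(\omega-\omega_{\rm s})(y-y^{\rm s})\\&-(\tau^{-1}-2\gamma)S(\omega,y)-\tau^{-1}S(\eta,\phi(\omega))-2\gamma S(\omega,y^{\rm s}).\end{aligned}$$
By (4), the second line is at most $-D^\gamma$. This uses $\tau^{-1}\ge2\delta$ for nonlinear channels, and equality in (4) with $\tau^{-1}\ge\delta$ for linear ones.

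Next, $\tau\ddot y=-\dot y+\sigma c\alpha e$ almost everywhere, with $\sigma(t)\in[0,1]$ and $\sigma=1$ for linear channels. Hence $S_1:=\tau\dot y^2/(2c\alpha)$ satisfies
$$\dot S_1+2\gamma S_1-e\dot y=-\frac{1-\gamma\tau}{c\alpha}\dot y^2+(\sigma-1)e\dot y.$$
The right side is nonpositive for linear channels. Otherwise $\gamma\tau\le1/2$, and it is at most $c\alpha e^2/2$. The result follows from $R=S_0+(1+k)S_1$. ∎

### B. A Lower Bound on the Frequency Peak

Call local controllers *admissible* if each $\hat c_i$ is real rational, proper, and stable, with $\hat c_i(0)=-\rho_i$. In the linear model,
$$\hat\omega(s)=P(s)^{-1}u,\qquad P(s):=s\operatorname{diag}(z_i(s))+L,\qquad z_i(s):=m_is+d_i+\frac{g_i}{\tau_is+1}-\hat c_i(s).\tag{6}$$

**Lemma 2 (Peak at the disturbed bus).** *Consider the linear model with admissible, internally stabilizing controllers and a nonzero step at bus $j$ alone. For every real $s>0$,*
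$$\frac{\|\omega_j\|_\infty}{|\omega_{\rm s}|}\ge\frac{B}{z_j(s)+L_{jj}/s}.$$

*Proof.* For $s>0$, $P(s)$ is symmetric, and it is nonsingular by stability. It is positive definite for large $s$, hence for all $s>0$. Cauchy–Schwarz then gives $(P^{-1})_{jj}\ge1/P_{jj}$. Combine this with $s|\hat\omega_j(s)|\le\|\omega_j\|_\infty$ and $\omega_{\rm s}=U/B$. ∎

## IV. The Need for a Better Solution

We now examine what turbine cancellation leaves unresolved and what any remedy must cost. This section concerns the linear model.

### A. Nadir of the Bus Frequencies

**Corollary 1 (Necessary gain and bandwidth).** *In the setting of Lemma 2, the following hold.*

1. *Under the tuning $\delta_i=\tau_i^{-1}$, $\nu_i=\rho_i+g_i$ of [1, Theorem 9],*
$$\frac{\|\omega_j\|_\infty}{|\omega_{\rm s}|}\ge\frac B{b_j+2\sqrt{m_jL_{jj}}}.$$
2. *Any controller with no overshoot at bus $j$ has $\|\hat c_j\|_{\mathcal H_\infty}\ge B-d_j-g_j-2\sqrt{m_jL_{jj}}$.*
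3. *Any iDroop controller with no overshoot at bus $j$ has $\nu_j/\delta_j\ge(B-b_j)^2/(4L_{jj})-m_j$.*
4. *If $d_j+\nu_j<B$, then for small enough $L_{jj}$ and then large enough $\tau_j$, iDroop overshoots at bus $j$ for every $\delta_j$.*

*Proof.* For items 1, 2, and 4, apply Lemma 2 at $s=\sqrt{L_{jj}/m_j}$. In item 1, $z_j(s)=m_js+b_j$. In item 2, $|\hat c_j(s)|\le\|\hat c_j\|_{\mathcal H_\infty}$. In item 4, $d_j-\hat c_j(s)\le d_j+\max\{\nu_j,\rho_j\}<B$, and the other terms of the denominator can be made arbitrarily small. For item 3, use $z_j(s)\le b_j+(m_j+\nu_j/\delta_j)s$ and optimize over $s$. ∎

For identical buses, the bound in item 1 tends to $n$ as $m_jL_{jj}\to0$. Item 2 explains why. A weakly connected bus initially faces the whole disturbance alone, so it needs a transient gain comparable to the droop of the whole system.

### B. Nadir of the System Frequency

**Theorem 1 (No network-independent tuning).** *Suppose the ratios $b_i/m_i$ are not all equal. Fix admissible controllers and replace $L$ by $\varepsilon L$. For all small $\varepsilon>0$, some single-bus step gives $\|\bar\omega\|_\infty>|\omega_{\rm s}|$.*

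*Proof.* Apply a unit step at a bus $j$ with $m_j/b_j>m_\Sigma/B$. Fix $s>0$ so small that all $z_i(s)>0$ and $m_j/(m_\Sigma z_j(s))>1/B$. By (6), $s\hat{\bar\omega}(s)\to m_j/(m_\Sigma z_j(s))$ as $\varepsilon\to0$. Either $\bar\omega$ is unbounded, or $\|\bar\omega\|_\infty\ge s\hat{\bar\omega}(s)>1/B$. ∎

Once proportionality is dropped, some knowledge of the network is thus indispensable, even for the average frequency. We show next that $\lambda$ is enough.

## V. Dynamic Droop Control Without Proportionality

### A. Nadir and Synchronization Cost

Fix $0<\mu\le m_{\min}$ and consider nonzero steps satisfying
$$\mu\sum_i\frac{u_i^2}{m_i}\le U^2.\tag{7}$$
For $\mu=m_{\min}$, this includes every *one-signed* step, meaning $u\ge0$ or $u\le0$. Any step with $U\ne0$ is included for small enough $\mu$.

**Theorem 2 (Nadir elimination at every bus).** *Let $a>a_0:=(B+g_{\rm nl}/2)/\mu$, and tune iDroop so that*
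$$am_i-d_i\le\nu_i\le am_i+\rho_i,\qquad 0<\delta_i=\delta\le\min\left\{\frac1{2\tau_{\max}},\ \frac{a-a_0}{50},\ \frac{a_0}{50},\ \frac{\lambda}{50a}\right\}.\tag{8}$$
*Let $u\neq0$ satisfy (7). For sinusoidal flows, assume also that*
$$\max|\theta^0_{ij}|+\frac{7B|\omega_{\rm s}|}{\lambda\mu}\le\vartheta,\qquad5|\omega_{\rm s}|\tan\vartheta\le a.\tag{9}$$
*Then $\omega(t)\to\omega_{\rm s}\mathbf 1$, and*
$$|\omega_i(t)|<|\omega_{\rm s}|\quad\text{for all }i\text{ and }t\ge0,\qquad\qquad\|\tilde\omega\|_2^2\le\frac{4B^2\omega_{\rm s}^2}{a\lambda\mu^2}.\tag{10}$$

The proof constructs an indefinite storage function. Where this function is negative, every bus is closer to a slow common variable than that variable is to $\omega_{\rm s}$. The use of indefinite storage with an exponential rate comes from dominance theory [10].

*Proof.* Reversing all signs preserves the hypotheses, so assume $U>0$ and hence $\omega_{\rm s}>0$.

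*Step 1: Coordinates.* Let $\epsilon_i:=d_i+\nu_i-am_i\in[0,d_i+\rho_i]$. Then (1) and (2) give
$$m_i\big(\dot\omega_i+a(\omega_i-x_i)\big)=u_i-p_{\mathrm e,i}-y_i,\qquad y_i:=\epsilon_i\omega_i+(d_i+\rho_i-\epsilon_i)x_i-q_{\mathrm t,i}.$$
The three terms of $y_i$ are channels driven by $\omega_i$. Their time constants are $0$, $1/\delta$, and $\tau_i$, and their gains sum to $b_i$. By (8), Lemma 1 applies to each of them.

Discard channels of zero gain and index the rest by $\ell$. In sums over $\ell$, $\omega_i$ is the frequency at the bus of channel $\ell$. By (3), $\sum_\ell y^{\rm s}_\ell=U$.

Put $\alpha:=a+\delta$, $A:=\alpha M$, and $A_\Sigma:=\alpha m_\Sigma$. In this proof, $\langle z,z'\rangle:=z^TAz'$ and $\|z\|:=\|z\|_A$, so $\|z\|^2=\|\tilde z\|^2+A_\Sigma\bar z^2$. From (8),
$$\delta\le\frac a{100},\qquad A_{ii}>B,\qquad A_\Sigma>2B,\qquad\delta\|\tilde z\|^2\le\frac{1}{49}z^TLz.\tag{11}$$
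Define
$$e:=\dot\omega/\alpha,\qquad w:=\omega+e,\qquad\zeta:=(\delta\omega+ax)/\alpha,\qquad v:=w-\zeta.$$
With $L_t$ the Jacobian of $p_{\rm e}$ at $\theta(t)$, substitution gives
$$Av=u-p_{\rm e}-y,\qquad\dot\zeta=\delta v,\qquad A\dot w=\delta Av-L_t\omega-\dot y.\tag{12}$$
Finally, let
$$\xi:=\omega_{\rm s}-\bar\zeta,\qquad\Pi:=A_\Sigma\bar v=\sum_\ell(y^{\rm s}_\ell-y_\ell),\qquad Y:=\sum_\ell\frac{(y_\ell-y_\ell^{\rm s})^2}{c_\ell}.$$
Then $\dot\xi=-\delta\bar v$ and $\bar w-\omega_{\rm s}=\bar v-\xi$. Cauchy–Schwarz, (11), and $\omega_i-\bar w=\tilde\omega_i-\bar e$ give
$$\Pi^2\le BY,\qquad A_\Sigma\bar v^2\le\frac Y2,\qquad\sum_\ell c_\ell(\omega_i-\bar w)^2\le\|\tilde\omega\|^2+A_\Sigma\bar e^2.\tag{13}$$

Until Step 6, we work on an interval $[0,T]$ on which all $|\omega_i|\le\omega_{\rm s}$ and, for sinusoidal flows, all line angles have magnitude at most $\vartheta$. For sinusoidal flows, on this interval,
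$$L_t\succeq L,\qquad\dot L_t\preceq2\omega_{\rm s}\tan\vartheta\,L_t\preceq\tfrac25aL_t.$$
For linear flows, $L_t=L$ and $\dot L_t=0$.

*Step 2: Storage function.* Let $h:=g_{\rm nl}/(2\alpha\mu)$ and define $k$ by $(1+k)(1-h)=1+23\delta/\alpha$. Then
$$0<k\le\min\left\{1,\frac{2B}{\alpha\mu}\right\},\qquad(1+k)B<\alpha\mu.\tag{14}$$
Indeed, $g_{\rm nl}\le B$ gives $h\le a_0/(3\alpha)<1/3$ and $a_0\le3B/(2\mu)$. Thus $k\le\frac32(23\delta/\alpha+h)$, and the bounds on $k$ follow from $\delta\le a/100$ and $\delta\le a_0/50$. The last inequality in (14) is equivalent to $a_0\mu+23\delta B/\alpha<\alpha\mu$. It holds because $B/\alpha<\mu$ and $a_0+23\delta<a$.

With $R_\ell$ from Lemma 1, set
$$E:=\frac12\left(\|\tilde w\|^2+\|\tilde\zeta\|^2+A_\Sigma\bar v^2+k\|e\|^2+\frac{1+k}\alpha\omega^TL_t\omega\right),\qquad Q:=E+\sum_\ell R_\ell-\xi\Pi.$$
From (12) and $\dot e=\dot w-\alpha e$,
$$\begin{aligned}
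\tfrac12\tfrac d{dt}\big(\|\tilde w\|^2+\|\tilde\zeta\|^2\big)&=\delta\|\tilde w\|^2-\delta\|\tilde\zeta\|^2-w^TL_t\omega-\tilde w^T\dot y,\\
\tfrac d{dt}\big(\tfrac12A_\Sigma\bar v^2-\xi\Pi\big)&=\delta A_\Sigma\bar v^2-(\bar w-\omega_{\rm s})\mathbf 1^T\dot y,\\
\tfrac12\tfrac d{dt}\|e\|^2&=\delta\langle e,v\rangle-\alpha\|e\|^2-e^TL_t\omega-e^T\dot y,\\
\tfrac1{2\alpha}\tfrac d{dt}\,\omega^TL_t\omega&=e^TL_t\omega+\tfrac1{2\alpha}\omega^T\dot L_t\omega.
\end{aligned}$$
Add these with weights $1,1,k,1+k$, and apply Lemma 1 to bound $\dot Q+2\gamma Q$ for $0\le\gamma\le\delta$. The terms combine as follows.

- All terms in $e^TL_t\omega$ and all terms in $\dot y$ cancel.
- The last terms in Lemma 1 sum to at most $(1+k)\alpha h\|e\|^2$. The coefficient of $\|e\|^2$ is therefore at most $-k\alpha+(1+k)\alpha h+k\gamma\le-22\delta$.
- The coefficient of $\omega^TL_t\omega$ is at most $-1+(1+k)(\gamma+a/5)/\alpha\le-1/2$.
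- The remaining channel terms satisfy $\sum_\ell(\omega_i-\omega_{\rm s})(y_\ell-y^{\rm s}_\ell)=\sum_\ell(\omega_i-\bar w)(y_\ell-y^{\rm s}_\ell)-A_\Sigma\bar v^2+\xi\Pi$.

Hence, almost everywhere,
$$\begin{aligned}\dot Q+2\gamma Q\le{}&(\delta+\gamma)\|\tilde w\|^2+(\delta-\gamma)\big(A_\Sigma\bar v^2-\|\tilde\zeta\|^2\big)+k\delta\langle e,v\rangle-22\delta\|e\|^2\\&-\tfrac12\omega^TL_t\omega+\sum_\ell\left[2\gamma(\omega_i-\bar w)(y_\ell-y^{\rm s}_\ell)-D^\gamma_\ell\right].\end{aligned}\tag{15}$$
Since $k\le1$ and $v=\tilde w-\tilde\zeta+\bar v\mathbf 1$, Young's inequality also gives
$$\begin{aligned}k\langle e,v\rangle&\le\tfrac12\|\tilde w\|^2+\tfrac14\|\tilde\zeta\|^2+\tfrac32\|\tilde e\|^2+4A_\Sigma\bar e^2+\tfrac{k^2}{16}A_\Sigma\bar v^2,\\ \|\tilde w\|^2&\le2\|\tilde\omega\|^2+2\|\tilde e\|^2.\end{aligned}\tag{16}$$

*Step 3: $Q$ stays negative.* Take $\gamma=3\delta/4$. The inequality $\frac14p^2+\frac34q^2\ge\frac3{16}(p-q)^2$ gives $\sum_\ell D_\ell^\gamma\ge3\delta Y/16$. By (13),
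$$2\gamma\sum_\ell(\omega_i-\bar w)(y_\ell-y^{\rm s}_\ell)\le\frac{\delta Y}{32}+18\delta\big(\|\tilde\omega\|^2+A_\Sigma\bar e^2\big).$$
Insert these bounds and (16) into (15), and use $A_\Sigma\bar v^2\le Y/2$. The coefficient of $\delta Y$ is at most $\frac5{32}+\frac1{32}-\frac3{16}=0$. The terms in $\tilde\zeta$ and $\bar e$ cancel, and the term in $\tilde e$ is nonpositive. By (11),
$$\dot Q+\tfrac32\delta Q\le\tfrac{45}2\delta\|\tilde\omega\|^2-\tfrac12\omega^TL_t\omega\le0.\tag{17}$$

To evaluate $Q(0)$, introduce
$$V:=Q+\sum_\ell S_\ell(\bar\zeta,y^{\rm s}_\ell)=E+\sum_\ell\left[S_\ell(\bar\zeta,y_\ell)+\frac{(1+k)\tau_\ell\dot y_\ell^2}{2c_\ell\alpha}\right]\ge E,$$
where the equality follows from (5). At $t=0$ we have $\zeta=0$ and $w=e=v=A^{-1}u$, and each bracket vanishes. By (7),
$$V(0)=\frac{1+k}2u^TA^{-1}u\le\frac{(1+k)U^2}{2\alpha\mu}.\tag{18}$$
By (4) and Cauchy–Schwarz, $\sum_\ell S_\ell(0,y_\ell^{\rm s})\ge U^2/(2B)$. Thus (14) gives $Q(0)<0$, and (17) gives $Q<0$ on $[0,T]$.

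*Step 4: No overshoot.* By (4) and (13), $Q<0$ implies
$$E+\frac{\Pi^2}{2B}\le E+\frac Y2<\xi\Pi.\tag{19}$$
In particular $\xi\Pi>0$. Since $\xi(0)=\omega_{\rm s}>0$, continuity gives $\xi>0$, and then $0<\Pi<2B\xi$. Hence $\bar\zeta$ increases from zero. Moreover,
$$\|w-\bar\zeta\mathbf 1\|^2\le2E<2\xi\Pi-\Pi^2/B\le B\xi^2.$$
As $A_{ii}>B$, we obtain $|w_i-\bar\zeta|<\xi$, so $|w_i|<\bar\zeta+\xi=\omega_{\rm s}$. The equation $\dot\omega_i=\alpha(w_i-\omega_i)$ with $\omega_i(0)=0$ now gives $|\omega_i|<\omega_{\rm s}$ on $[0,T]$.

*Step 5: Energy bound.* We have
$$\delta A_\Sigma\bar v^2+\frac d{dt}\sum_\ell S_\ell(\bar\zeta,y^{\rm s}_\ell)=\delta\bar v\sum_\ell\big(\phi_\ell(\bar\zeta)-y_\ell\big).$$
Split each summand as
$$[\phi_\ell(\bar\zeta)-\phi_\ell(\bar w)]+[\phi_\ell(\bar w)-\phi_\ell(\omega_i)]+[\phi_\ell(\omega_i)-y_\ell].$$
The first bracket times $\bar v=\bar w-\bar\zeta$ is nonpositive. By Young's inequality and (13), the whole expression is therefore at most
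$$\tfrac12\delta B\bar v^2+\delta\big(\|\tilde\omega\|^2+A_\Sigma\bar e^2\big)+\sum_\ell D^0_\ell.$$
Combining this with (15) for $\gamma=0$ and with (16) yields
$$\dot V\le4\delta\|\tilde\omega\|^2-\tfrac12\omega^TL_t\omega+\left(\frac B{2A_\Sigma}+\frac{k^2}{16}\right)\delta A_\Sigma\bar v^2\le-\tfrac25\omega^TL\omega+\frac B{2\alpha\mu}\,\delta A_\Sigma\bar v^2.$$
The second inequality uses (11), (14), and $A_\Sigma\ge2\alpha\mu$.

Now $\delta A_\Sigma\bar v^2=-\Pi\dot\xi\le-2B\xi\dot\xi$, whose integral is at most $B\omega_{\rm s}^2$. Together with (18) and $U\le B\omega_{\rm s}$, this gives
$$E(t)+\frac25\int_0^t\omega^TL\omega\,dt'\le\frac{3B^2\omega_{\rm s}^2}{2\alpha\mu},\qquad 0\le t\le T.\tag{20}$$

*Step 6: Continuation and convergence.* For sinusoidal flows we must bound the angles. Let $\beta:=B\omega_{\rm s}/\sqrt\mu$. Condition (7) gives $\|u\|_{M^{-1}}\le\beta$, and $|y_i|\le b_i\omega_{\rm s}$ gives $\|y\|_{M^{-1}}\le\beta$. By (20),
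$$\|Av\|_{M^{-1}}^2=\alpha\|v\|^2\le4\alpha E\le6\beta^2.$$
Thus (12) yields $\|p_{\rm e}\|_{M^{-1}}\le(2+\sqrt6)\beta$. The mean value theorem on each line gives $\lambda\|\tilde\theta\|_M^2\le\theta^Tp_{\rm e}=\tilde\theta^Tp_{\rm e}$. Therefore
$$|\theta_i-\theta_j|\le\sqrt{2/\mu}\,\|\tilde\theta\|_M\le\sqrt2\,(2+\sqrt6)\frac{B\omega_{\rm s}}{\lambda\mu}<\frac{7B\omega_{\rm s}}{\lambda\mu}.$$
By (9), all line angles have magnitude strictly less than $\vartheta$.

The vector field is globally Lipschitz, so the solution exists for all time. The inequalities assumed on $[0,T]$ hold strictly at $t=0$, and we have shown that they hold strictly throughout any such interval. By continuity they hold for all $t\ge0$. Step 4 and (20) now prove (10).

Finally, $\bar\zeta$ increases to a limit $r$, so $\Pi=-A_\Sigma\dot\xi/\delta$ is integrable. Its derivative $-\mathbf 1^T\dot y$ is bounded because $\omega$, $w$, and all $y_\ell$ are bounded. Hence $\Pi\to0$, and (19) gives $E\to0$. It follows that $w\to r\mathbf 1$, $\omega\to r\mathbf 1$, and $y_\ell\to\phi_\ell(r)$. Since $\Pi\to0$, $r$ solves (3), so $r=\omega_{\rm s}$. ∎

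The choice $\nu_i=am_i$ needs only the inertias, upper bounds on $B$, $g_{\rm nl}$, and $\tau_{\max}$, and a small enough $\delta$. No turbine lag has to be matched.

**Corollary 2 (Optimal worst-case peak).** *In the linear model, the tuning (8) with $\mu=m_{\min}$ gives*
$$\max_i\|\omega_i\|_\infty\le\frac1B\sum_i|u_i|\qquad\text{for every }u\in\mathbb R^n.$$
*No controller with the same steady state achieves a smaller constant.*

*Proof.* Apply Theorem 2 to the positive and negative parts of $u$. For one-signed $u$, the steady state already attains the bound. ∎

**Remark 1 (Sharpness).** In the linear model with $\mu=m_{\min}$, the threshold $a_0=B/m_{\min}$ cannot be lowered uniformly over networks and turbines. If $a<a_0$ and $\nu_i=am_i-d_i>0$, item 4 of Corollary 1 applies at the lightest bus.

The order $\lambda/a$ in (8) is also necessary. Take equal inertias $m$, gains $\nu_i=am$, and a complete graph with weights $\lambda m/n$. At a bus with $b_j\le B/2$, item 3 gives $a/\delta\ge a_0^2/(16\lambda)-1$. For $\lambda\le a_0^2/32$ and $a\le2a_0$, this forces $\delta\le128\lambda/a$. We do not claim that the term $g_{\rm nl}/2$ or the numerical constants are optimal.

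### B. Nadir on a Given Network

A particular network may permit smaller gains. For the linear model, the next theorem identifies the gains that work with small $\delta$, apart from a boundary case.

**Theorem 3 (Gain condition on a given network).** *Consider the linear model with $U\ne0$ and $\delta_i=\delta$. Fix $\nu_i>0$ with $\sum_i\nu_i>\sum_i\rho_i$. Let $\omega^\circ$ be the response under DC with $\hat c_i=-\nu_i$, and let $N:=\max_i\|\omega_i^\circ\|_\infty$.*

1. *For all small enough $\delta>0$, iDroop eliminates the Nadir at every bus if $N<|\omega_{\rm s}|$, and fails to do so if $N>|\omega_{\rm s}|$.*
2. *If $\sum_i\nu_i>\sum_i(\rho_i+g_i)$, then $N<|\omega_{\rm s}|$ on every network with large enough $\lambda$.*

*Proof.* Assume $U>0$.

For item 1, use the state $\chi=(p_{\rm e},\omega,q_{\rm t})$ with $p_{\rm e}\perp\mathbf 1$, and let $\Delta:=\operatorname{diag}(\nu_i-\rho_i)$. The closed loop has the form
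$$\dot\chi=\mathcal A\chi+\mathcal B(u+\Delta x),\qquad\dot x=\delta(\mathcal C\chi-x),\qquad\omega=\mathcal C\chi.$$
The matrix $\mathcal A$ is Hurwitz, by LaSalle's principle applied to the energy
$$W^2:=\|p_{\rm e}\|^2_{L^\dagger}+\|\omega\|_M^2+\sum_i\tau_iq_{\mathrm t,i}^2/g_i.$$
Its steady-state gain is $-\mathcal C\mathcal A^{-1}\mathcal B=\mathbf 1\mathbf 1^T/B_\nu$, where $B_\nu:=B+\operatorname{tr}\Delta>B$.

The standard two-time-scale transformation [11, Ch. 2] brings the system matrix to $\operatorname{diag}(\mathcal A_\delta,\delta\mathcal S_\delta)$ for small $\delta$. The transformation and both matrices are continuous at $\delta=0$. There the slow coordinate is $x$, $\mathcal A_0=\mathcal A$, and $\mathcal S_0=\mathbf 1\mathbf 1^T\Delta/B_\nu-I$.

The matrix $\mathcal S_0$ has the simple eigenvalue $-B/B_\nu>-1$, with eigenvector $\mathbf 1$. Its other eigenvalues equal $-1$. Let $-\sigma_\delta<0$ be the continuation of the simple eigenvalue. Then $\exp(r(\mathcal S_\delta+\sigma_\delta I))$ is bounded uniformly in $r\ge0$ and small $\delta$, and it fixes a vector tending to $\mathbf 1$.

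Measured from the final equilibrium, the initial slow coordinate tends to $-\omega_{\rm s}\mathbf 1$. Also, $\mathcal A_\delta+\delta\sigma_\delta I$ tends to the Hurwitz matrix $\mathcal A$. After multiplication by $\exp(\delta\sigma_\delta t)$, both parts of the solution therefore converge, uniformly on $t\ge0$, to their values for $\delta=0$. Thus
$$\exp(\delta\sigma_\delta t)\big(\omega(t)-\omega_{\rm s}\mathbf 1\big)\longrightarrow\omega^\circ(t)-\omega_{\rm s}\mathbf 1\qquad\text{uniformly on }t\ge0.$$
If $N<\omega_{\rm s}$, the entries on the right lie in a compact subset of $(-2\omega_{\rm s},0)$. For small $\delta$ we get $\omega_i(t)-\omega_{\rm s}\in(-2\omega_{\rm s},0)$ for all $t$, and $\omega\to\omega_{\rm s}\mathbf 1$. If $N>\omega_{\rm s}$, convergence at one fixed time gives overshoot.

For item 2, let $C:=\sum_i(d_i+\nu_i)>B$. Consider the aggregate system, started from zero,
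$$m_\Sigma\dot\varpi=U-C\varpi-\sum_i\eta_i,\qquad\tau_i\dot\eta_i=g_i\varpi-\eta_i.$$
It is exponentially stable. Since $\sum_ig_i<C$, it leaves the box $0\le\varpi\le U/C$, $0\le\eta_i\le g_iU/C$ invariant.

Define $p_i:=u_i-m_i\dot\varpi-(d_i+\nu_i)\varpi-\eta_i$. Then $p\perp\mathbf 1$, $p$ does not depend on $L$, and $\dot p$ is integrable. The difference between the DC state and $(p,\varpi\mathbf 1,-\eta)$ obeys $\dot\chi=\mathcal A\chi-(\dot p,0,0)$. Its energy satisfies $\frac12\frac d{dt}W^2\le W\|\dot p\|_{L^\dagger}$, so
$$W(t)\le\|p(0)\|_{L^\dagger}+\int_0^\infty\|\dot p\|_{L^\dagger}\,dt=O(\lambda^{-1/2}).$$
Hence $N\le U/C+O(\lambda^{-1/2})$, which is less than $U/B$ for large $\lambda$. ∎

The total gain $\sum_i(\rho_i+g_i)$ is exactly that of [1, Theorem 9]. By linearity, applying Theorem 3 to the $n$ single-bus steps gives one tuning for all one-signed steps.

### C. Power Fluctuations and Measurement Noise

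For the variance we retain the noise scenario of [1]. This is the only guarantee in the paper that needs proportionality.

**Assumption 1 (Proportional noise scenario).** *Flows are linear and turbines are inactive. For some $F=\operatorname{diag}(f_i)\succ0$, we have $m_i=f_im$ and $d_i=f_id$. Independent unit white noises enter the power balance and the frequency measurements with weights $\kappa_{\rm p}F^{1/2}$ and $\kappa_\omega F^{-1/2}$, where $\kappa_{\rm p},\kappa_\omega>0$. The $\rho_i$ are arbitrary.*

Let $\nu^\star:=-d+\sqrt{d^2+(\kappa_{\rm p}/\kappa_\omega)^2}$. In [1, Theorem 7], this gain is shown to be optimal among proportional iDroop controllers as $\delta\to0$. We extend the comparison to all linear controllers. The proof adapts the scalar Riccati solutions used for lossless systems in [12], [13].

**Theorem 4 (Least frequency variance).** *Under Assumption 1, every proper rational stabilizing feedback from the measured frequencies to $q_{\rm r}$, centralized or not, satisfies*
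$$\|\hat T_{\omega\rm dn}\|^2_{\mathcal H_2}\ge J^\star:=\kappa_\omega^2\nu^\star\sum_im_i^{-1}.$$
*Under iDroop with $\nu_i=f_i\nu^\star$ and $\delta_i=\delta\to0$, the variance tends to $J^\star$.*

*Proof.* Use the state $(L^{1/2}\theta,M^{1/2}\omega)$, whose first component lies in $\mathbf 1^\perp$. The open-loop matrix is $\mathcal J-d\mathcal N$, where $\mathcal J$ is skew-symmetric and $\mathcal N=\operatorname{diag}(0,I/m)$. By connectivity, $\mathcal J-c\mathcal N$ is Hurwitz for every $c>0$.

The least stationary error covariance of a causal state estimate is the stabilizing solution of the Kalman–Bucy equation [14]. Here that equation reads
$$(\mathcal J-d\mathcal N)X+X(\mathcal J-d\mathcal N)^T+\kappa_{\rm p}^2\mathcal N-\kappa_\omega^{-2}X\mathcal NX=0.$$
Since $\kappa_{\rm p}^2=\kappa_\omega^2(\nu^{\star2}+2d\nu^\star)$, the stabilizing solution is $X=\kappa_\omega^2\nu^\star I$. Under any feedback in the stated class, $\omega$ equals the uncontrolled frequency plus a causal function of the uncontrolled measurements. Its variance is thus at least the estimation error variance, which is $J^\star$.

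Under DC with gains $f_i\nu^\star$, the state matrix is $\mathcal J-(d+\nu^\star)\mathcal N$ and the noise intensity is $(\kappa_{\rm p}^2+\kappa_\omega^2\nu^{\star2})\mathcal N$. The same $X$ solves the corresponding Lyapunov equation, so this controller attains $J^\star$.

As $\delta\to0$, the iDroop closed loop converges to this DC closed loop at every frequency $\Omega\ne0$. On the imaginary axis, $\operatorname{Re}\hat c_i\le0$ and $|\hat c_i|\le\max\{\nu_i,\rho_i\}$. Hence
$$\left(\operatorname{diag}\big(\mathrm j\Omega m_i+d_i-\hat c_i(\mathrm j\Omega)\big)+L/(\mathrm j\Omega)\right)^{-1}$$
has norm at most $1/\min_id_i$ and is $O(1/|\Omega|)$ at infinity, uniformly in $\delta$. Dominated convergence completes the proof. ∎

**Corollary 3 (One tuning for all three objectives).** *Let inertia, damping, and noise be as in Assumption 1, and suppose that*
$$(d+\nu^\star)\min_if_i>B+g_{\rm nl}/2.\tag{21}$$
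*For every $\varepsilon>0$ and all small enough $\delta>0$, iDroop with $\nu_i=f_i\nu^\star$ and $\delta_i=\delta$ has variance at most $J^\star+\varepsilon$ in the noise scenario. In model (1), the same controller satisfies the conclusions of Theorem 2 with $a=(d+\nu^\star)/m$ and $\mu=m_{\min}$ for every nonzero one-signed step, subject to (9) for sinusoidal flows.*

*Proof.* We have $\nu_i=am_i-d_i$, and (21) says that $a>a_0$. Apply Theorems 2 and 4. ∎

## VI. Numerical Illustrations

The numbers in this section are evaluations of the bounds above, not simulations.

### A. Step Input Scenario

Take the linear model with ten identical buses on a complete graph with weights $0.1$. Let $m_i=0.01$, $d_i=0.02$, $g_i=\rho_i=0.04$, and $\tau_i=5$. Then $B=1$, $L_{jj}=0.9$, and $\lambda=100$.

Under the tuning of [1], the average frequency has no Nadir. By Corollary 1, however, the disturbed bus reaches at least $3.45|\omega_{\rm s}|$, and any admissible controller that avoids overshoot needs gain at least $0.75$. Theorem 2 with $a=105$ shows that $\nu_i=1.03$ and $\delta=0.019$ eliminate the Nadir at every bus for all one-signed steps.

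### B. Combined Objectives

The Icelandic example in [1] has $\sum_if_i=35$, $d=0.0014$, $r_{\rm t}=r_{\rm r}=748.97$, and $\kappa_{\rm p}/\kappa_\omega=10$. These values give $B+g_{\rm nl}/2<0.17$ and $d+\nu^\star>10$. With such parameters, (21) holds whenever the lightest machine has at least $1.7\%$ of the mean inertia.

## VII. Conclusions

In a lossless network with an ideal inverter at each bus, iDroop can keep every bus frequency within its steady-state deviation after any one-signed step. The guarantee needs neither proportional machines nor turbine cancellation. It allows monotone Lipschitz governors and, for steps of bounded size, sinusoidal flows.

The price is a larger transient gain and a slower controller than in [1], and the response is no longer first order. Corollary 1 shows that the gain, and for iDroop the slowness, cannot be avoided on weak networks. Inverter delays, line losses, and limits on inverter power and energy are not covered and remain for future work.

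## References

[1] Y. Jiang, R. Pates, and E. Mallada, "Dynamic droop control in low-inertia power systems," arXiv:1908.10983, 2019.

[2] Y. Jiang, E. Cohn, P. Vorobev, and E. Mallada, "Storage-based frequency shaping control," *IEEE Trans. Power Syst.*, 2021, arXiv:2005.12470.

[3] Y. Jiang, A. Bernstein, P. Vorobev, and E. Mallada, "Grid-forming frequency shaping control for low-inertia power systems," *IEEE Control Syst. Lett.*, 2021.

[4] B. K. Poolla, Y. Lin, A. Bernstein, E. Mallada, and D. Groß, "Frequency shaping control for weakly-coupled grid-forming IBRs," preprint, 2022.

[5] Z. Lyu, D. Zhang, and Y. Jiang, "Optimal allocation of grid-forming frequency shaping control," arXiv:2609.24583, 2026.

[6] Y. Jiang, W. Chen, Z. Lyu, X. Zhang, D. Wang, and S. Hara, "Frequency shaping control for oscillation damping in weakly-connected power network: A root locus method," arXiv:2601.19665, 2026.

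[7] Y. Zhang and J. Cortés, "Distributed transient frequency control for power networks with stability and performance guarantees," *Automatica*, 2019, arXiv:1809.05642.

[8] D. Ajeyemi and E. Dall'Anese, "Decentralized control barrier function filters for frequency containment with inverters," arXiv:2611.34558, 2026.

[9] G. Zames and P. L. Falb, "Stability conditions for systems with monotone and slope-restricted nonlinearities," *SIAM J. Control*, 1968.

[10] F. Forni and R. Sepulchre, "Differential dissipativity theory for dominance analysis," *IEEE Trans. Autom. Control*, 2019.

[11] P. V. Kokotović, H. K. Khalil, and J. O'Reilly, *Singular Perturbation Methods in Control: Analysis and Design*. Academic Press, 1986.

[12] R. Pates, "Passive and reciprocal networks: From simple models to simple optimal controllers," arXiv:2201.12228, 2022.

[13] J. Lindberg and R. Pates, "Fundamental limitations on the control of lossless systems," *IEEE Control Syst. Lett.*, 2023.

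[14] H. Kwakernaak and R. Sivan, *Linear Optimal Control Systems*. Wiley, 1972.
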